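# Adaptive DR-Submodular Maximization: If Later Trials Are Cheaper

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Wu introduced adaptive dr-submodularity to model seeds that must be invited several times. They proved that the adaptive greedy policy has ratio $1-1/e$ under an expected knapsack constraint, provided that successive trials on a node never become cheaper. We determine what remains without this assumption, for adaptive monotone and dr-submodular functions whose conditional marginal gains can be evaluated exactly. Our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Let the trials of every node cost $c_1,\dots,c_b$, and let $\gamma=\max_d dc_1/(c_1+\dots+c_d)$. If the costs fall and then rise, or if the first trial is the most expensive, the optimal polynomial-time ratio is exactly $1-e^{-1/\gamma}$. Over all costs with $b$ trials per node, it is exactly $1-e^{-1/b}$. For an arbitrary fixed schedule $c$, we define a constant $R(c)$ through a stopping problem on a single node. For sufficiently large budgets, the optimal ratio lies between $1/(R(c)+1)$ and $1/R(c)$, and it equals $1/R(c)$ for objectives that are additive over nodes. One expensive second trial can make the optimal ratio $(2+o(1))/\sqrt b$, while greedy obtains only $O(1/b)$. The hard instances have correlated states and are not independent cascade instances.

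## 1 Introduction

Influence maximization asks for a few users whose adoption of a product spreads widely through a social network [12]. An invited user may decline, and the advertiser may then pay to ask again. Guo and Wu [7] studied this situation in the Adaptive-IMMA problem, where a solution records how many trials each user receives. They isolated a property of the objective, adaptive dr-submodularity, and analyzed the greedy policy for all adaptive monotone functions with this property. Its ratio is $1-1/e$ when the budget holds in expectation over the policy's own coins.

This constant cannot be raised, because maximum coverage is a special case [5]. What may be improved is the hypothesis on costs: each trial on a node must cost at least as much as the one before. Many price lists violate it. The first contact may carry a set-up fee, repeated advertisements may be discounted, or a second approach may require a contract after which reminders are cheap.

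One might expect the hypothesis to be an artifact of the proof. With one trial per node, the ratio $1-1/e$ holds for arbitrary costs. With many trials and no uncertainty, it also holds for arbitrary costs, since greedy can buy trials in blocks (Remark 1). We show that it fails when repeated trials and uncertainty occur together. Adaptive dr-submodularity forbids an observation from raising the expected gain of a node's *next* trial. It allows an observation to reveal that the *later* trials are valuable. When these trials are cheap, such information is worth a great deal, and obtaining it can be NP-hard.

We quantify the loss for every cost schedule $c=(c_1,\dots,c_b)$ shared by the nodes. As in the greedy analysis of [7], policies have exact conditional marginal gains. All optimality statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If the costs fall and then rise, or if $c_1$ is the largest cost, the optimal ratio is $1-e^{-1/\gamma}$, where $\gamma$ is the largest discount of a bundle relative to the first trial. Greedy attains this ratio for every budget. In particular, $c_2<c_1$ already makes $1-1/e$ unattainable.

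For other schedules greedy can be far from optimal. We define the *prophet constant* $R(c)$, the factor by which a gambler's rewards on one node must be multiplied to match the net profit of a prophet. No polynomial-time policy beats $1/R(c)$ by a constant. For sufficiently large budgets, a new policy approaches $1/(R(c)+1)$, and it approaches $1/R(c)$ when the objective is additive over nodes. Thus the reciprocal of the optimal large-budget ratio is determined up to an additive $1$ for every schedule. Theorem 6 collects these results.

The lower bounds concern the general class introduced in [7]. They do not decide the approximability of Adaptive-IMMA with independent acceptances and independent edges. They show that a better ratio there must use more than adaptive monotonicity and dr-submodularity.

## 2 Related Work

**Adaptive submodular maximization:** Golovin and Krause [6] introduced adaptive submodularity and proved the ratio $1-1/e$ for greedy. Asadpour and Nazerzadeh [4] treated independent states under a matroid constraint. Amanatidis *et al.* [2] and Tang and Yuan [17] obtained constant ratios under a knapsack constraint without full monotonicity. In these works an item is bought once, so there is no cost schedule.

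**Maximization on the integer lattice:** Soma and Yoshida [15, 16] developed dr-submodularity and obtained $1-1/e-\varepsilon$ for deterministic objectives under a linear knapsack constraint. Hatano *et al.* [9] studied adaptive budget allocation on the lattice. The closest work is [7], whose Theorem 3 covers nondecreasing trial costs. Our Lemma 1 and Theorem 2 are adaptations of the arguments in [6, 7].

**Techniques used here:** Golovin and Krause [6] used items that carry only information to prove hardness for objectives that are *not* adaptive submodular. We use this idea while preserving adaptive dr-submodularity. To do so, we combine linear secret sharing [11] with the hardness of the nearest codeword problem [3]. The function in Theorem 4 is a planted coverage function of the kind used in oracle lower bounds [13, 18]. Prophet inequalities with observation costs are classical [14]. The multiplicative price update in Algorithm 1 comes from online packing in random order [1, 8].

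To our knowledge, no hardness stronger than $1-1/e$ was known for the problem of [7] under any cost schedule.

## 3 Problem Formulation

In this section, we state the general problem of [7] without the monotonicity assumption on costs.

### 3.1 Trials and Realizations

Let $V$ be a set of $n$ nodes. Node $u$ has trials $\langle u,1\rangle,\dots,\langle u,b\rangle$, which must be executed in this order. A seeding vector $x\in\{0,\dots,b\}^V$ counts the executed trials. We write $e_u$ for a unit vector and $\vee$ for the coordinatewise maximum.

A realization $\phi$ is drawn from a known distribution with finite support, and it determines a state for each trial. Executing $x$ reveals the partial realization $\phi|_x$, which consists of the states of the executed trials. We consider only realizations and partial realizations of positive probability. The objective is $f(x,\phi)\ge0$, with $f(0,\phi)=0$. For $x(u)<b$, put
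$$\Delta(u\mid x,\psi)=\mathbb E\big[f(x+e_u,\phi)-f(x,\phi)\ \big|\ \phi|_x=\psi\big],\qquad \delta_\phi(u\mid x)=\Delta(u\mid x,\phi|_x).$$
We set $\delta_\phi(u\mid x)=0$ when $x(u)=b$.

**Definition 1 (Adaptive Monotonicity and DR-Submodularity [7]).** The function $f$ is *adaptive monotone* if $\delta_\phi(u\mid x)\ge0$ for all $\phi,u,x$. It is *adaptive dr-submodular* if $\delta_\phi(u\mid x)\ge\delta_\phi(u\mid y)$ for all $\phi$, $u$ and $x\le y$.

We call $f$ *separable* if $f(x,\phi)=\sum_u f_u(x(u),\phi)$. The states of different nodes may still be correlated.

### 3.2 Problem Definition

A *schedule* is a sequence $c=(c_1,\dots,c_b)$ of positive rationals, and trial $\langle u,i\rangle$ costs $c_i$. Let $C_d=c_1+\dots+c_d$, with $C_0=0$, and let $c(x)=\sum_u C_{x(u)}$. The smallest and largest entries of the schedule are $c_{\min}$ and $c_{\max}$.

A policy $\pi$ chooses its next trial from its observations and a random source $\kappa$ independent of $\phi$. Its final vector is $x^\pi$, and its value is $f_{avg}(\pi)=\mathbb E_{\kappa,\phi}[f(x^\pi,\phi)]$.

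**Problem 1.** Given an adaptive monotone and adaptive dr-submodular function $f$ and a budget $k$, maximize $f_{avg}(\pi)$ subject to $\mathbb E_\kappa[c(x^\pi)]\le k$ for every realization $\phi$.

The optimum is denoted by $\mathrm{OPT}$. The schedule is a fixed constant. A policy may evaluate $f$ and $\Delta$, and it may sample $\phi$ conditioned on any partial realization. Our policies use only $\Delta$. In our hard instances, all three operations are implemented by explicit polynomial-time procedures.

## 4 The Properties

In this section, we compare two policies and then introduce the parameters of a schedule.

### 4.1 Comparing Two Policies

**Lemma 1.** *The value of a policy is the expected sum of $\delta_\phi(u\mid y)$ over its steps $y\to y+e_u$. Moreover, let $\pi$ and $\pi^*$ have independent random sources and final vectors $x$ and $x^*$. Then*
$$f_{avg}(\pi^*)\le f_{avg}(\pi)+\mathbb E\sum_{u\in V}\ \sum_{i=x(u)+1}^{x^*(u)}\delta_\phi\big(u\mid x\vee(i-1)e_u\big).\tag{1}$$

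*Proof.* Fix the random source. The event that the policy reaches $y$ with observation $\psi$ is either empty or equal to $\{\phi|_y=\psi\}$. Hence the conditional expected gain of the next step is $\Delta(u\mid y,\psi)$. Summing over the steps proves the first claim.

Now run one policy and then the other from a fresh start, reusing the recorded outcome of any trial already executed. Both orders end at $x\vee x^*$. Running $\pi^*$ first gives $\mathbb E f(x\vee x^*,\phi)\ge f_{avg}(\pi^*)$ by adaptive monotonicity. When $\pi$ runs first, each additional trial $\langle u,i\rangle$ is executed at a vector that dominates $x\vee(i-1)e_u$. Adaptive dr-submodularity then bounds $\mathbb E f(x\vee x^*,\phi)$ by the right side of (1). ∎

### 4.2 Properties of a Cost Schedule

**Definition 2 (Discounts).** Let $\hat c_i=\max_{j\le i}c_j$ and $\hat C_d=\hat c_1+\dots+\hat c_d$. Define
$$\gamma(c)=\max_{1\le d\le b}\frac{dc_1}{C_d},\qquad \Gamma(c)=\max_{1\le d\le b}\frac{\hat C_d}{C_d}.$$

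The third parameter comes from a game on one node. A *profile* is a sequence of gains $v_1\ge\dots\ge v_b\ge0$, with partial sums $S_d(v)$. A prophet who knows $v$ earns
$$P(v)=\max_{0\le d\le b}\big(S_d(v)-C_d\big).$$
A gambler sees $v_i$ just before deciding whether to pay for trial $i$. Accordingly, a *rule* is a map $D$ from profiles to $\{0,\dots,b\}$ such that whether $D(v)\ge i$ depends only on $v_1,\dots,v_i$.

**Definition 3 (Prophet Constant).** $R(c)$ is the infimum of the numbers $r>0$ such that
$$\max_D\ \mathbb E_{v\sim\nu}\big[rS_D(v)-C_D\big]\ \ge\ \mathbb E_{v\sim\nu}\big[P(v)\big]\tag{2}$$
for every finitely supported distribution $\nu$ with rational profiles and rational probabilities.

Condition (2) is preserved when $r$ increases. It holds whenever some random rule satisfies
$$\mathbb E_D\big[rS_D(v)-C_D\big]\ge P(v)\quad\text{for every profile }v.\tag{3}$$
We call $c$ *valley-shaped* if $c_1\ge\dots\ge c_j\le\dots\le c_b$ for some $j$. All monotone schedules are valley-shaped.

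**Theorem 1.** *Every schedule satisfies $1\le\gamma\le R\le\Gamma\le b$ and $R\le\gamma+\sqrt b$. If $c$ is valley-shaped or $c_1=c_{\max}$, then $\gamma=R=\Gamma$.*

*Proof.* Taking $d=1$ gives $\gamma\ge1$. The bound $\hat C_d\le dC_d$ gives $\Gamma\le b$.

For $R\ge\gamma$, let $0<r<\gamma$ and let $d$ attain $\gamma$. Choose a rational $w$ with $C_d/d<w<c_1/r$. Let the profile be $(w,\dots,w)$ with probability $q>0$, and $(w,0,\dots,0)$ otherwise. The prophet's expected profit is positive. A rule that executes the first trial earns at most $rw-c_1+qrbw$, which is negative for small $q$. Thus (2) fails.

For $R\le\Gamma$, execute trial $i$ exactly when $\Gamma v_i\ge\hat c_i$. Since $\Gamma v_i-\hat c_i$ is nonincreasing in $i$, this is a rule, and
$$\Gamma S_D-C_D\ \ge\ \Gamma S_D-\hat C_D=\max_d(\Gamma S_d-\hat C_d)\ \ge\ \Gamma P(v)\ \ge\ P(v).$$

Next let $r=\gamma+\sqrt b$. If no $d$ satisfies $dv_1>C_d$, then $P(v)=0$ and we execute nothing. Otherwise let $m$ be the largest such $d$. Then $P(v)\le S_m$, $C_m\le bv_1$ and $c_1\le\gamma C_m/m\le\gamma v_1$. Execute $m$ trials with probability $1/r$, and one trial otherwise. The expected payoff is
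$$S_m-\frac{C_m}{r}+\frac{r-1}{r}(rv_1-c_1)\ \ge\ S_m+\frac{v_1}{r}\big((r-1)(r-\gamma)-b\big)\ \ge\ P(v),$$
so (3) holds.

Finally, suppose that $c$ is valley-shaped or $c_1=c_{\max}$. There is an index $j$ with $\hat c_i=c_1$ for $i\le j$ and $\hat c_i=c_i$ for $i>j$. For $d\le j$ we have $\hat C_d=dc_1\le\gamma C_d$. For $d>j$ we have $\hat C_d\le\gamma C_j+(C_d-C_j)\le\gamma C_d$. Hence $\Gamma\le\gamma$. ∎

The next lemma turns (2) into one random rule that works for all profiles.

**Lemma 2.** *For every $\varepsilon>0$, there are a rational $r\le R+\varepsilon$ and a random rule, given by a finite rational table, that satisfy (3). The rule executes nothing when $v_1\le c_{\min}$.*

*Proof.* Choose rationals $r_0>R$ and $\theta>0$ with $r=(1+\theta)r_0\le R+\varepsilon$. We round each profile as follows. If $v_i\le c_{\min}$, put $\bar v_i=0$. Otherwise let $\bar v_i$ be the smallest number of the form $c_{\max}(1+\theta)^{-j}$, with $j\in\{0,1,\dots\}$, that is at least $\min\{v_i,c_{\max}\}$. There are finitely many rounded profiles.

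Call a rule on rounded profiles *eager* if it executes every trial with $\bar v_i=c_{\max}$. These trials form a prefix, and each has $r_0\bar v_i\ge c_i$. Thus any rule can be made eager without lowering its payoff.

Apply the minimax theorem to the finite rational game between eager rules and rounded profiles with payoff $r_0S_D(\bar v)-C_D-P(\bar v)$. By (2), its value is nonnegative. Hence a rational mixture of eager rules satisfies
$$\mathbb E_D[r_0S_D(\bar v)-C_D]\ge P(\bar v)\quad\text{for every rounded profile }\bar v.\tag{4}$$

Given $v$, run this mixture on $\bar v$, and put $\xi=\sum_i(v_i-c_{\max})_+$. The prophet never needs a trial with $v_i\le c_{\min}$, so $P(v)\le P(\bar v)+\xi$. Eagerness gives $S_D(v)\ge S_D(\bar v)/(1+\theta)+\xi$. Together with (4) and $r\ge1$, these inequalities give (3).

If $v_1\le c_{\min}$, then $\bar v=0$, and (4) forces $D=0$. ∎

## 5 Algorithms and Theoretical Analysis

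In this section, we analyze greedy for arbitrary costs and then give a policy based on Lemma 2.

### 5.1 Adaptive Greedy Policy

The greedy policy $\pi^g$ of [7] repeatedly executes the available trial with the largest conditional gain per unit cost. If that trial exceeds the remaining budget, the policy executes it with probability equal to the remaining budget divided by its cost, and stops. It is feasible for Problem 1.

**Theorem 2.** *For every budget, $f_{avg}(\pi^g)\ge(1-e^{-1/\Gamma})\mathrm{OPT}$. This remains true if the nodes have different schedules and $\Gamma$ is the maximum over the nodes.*

*Proof.* For $t\in[0,k]$, let $x_t$ be the longest prefix of the greedy sequence with cost at most $t$. Let $\rho(t)$ be the largest gain per unit cost at $x_t$, or $0$ if no trial remains. With a fixed tie-breaking order, both are functions of $\phi$. Put $G(t)=\mathbb E\int_0^t\rho(t')\,dt'$. By Lemma 1, the policy that stops at $x_t$ has value at most $G(t)$, and $f_{avg}(\pi^g)=G(k)$.

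For $i>x_t(u)$, we have
$$\delta_\phi\big(u\mid x_t\vee(i-1)e_u\big)\le\delta_\phi(u\mid x_t)\le\rho(t)\,c_{x_t(u)+1}\le\rho(t)\,\hat c_i .$$
The double sum in (1) is therefore at most $\rho(t)\Gamma c(x^*)$. Taking the expectation first over the random source of an optimal policy, and then over $\phi$, gives
$$\mathrm{OPT}\le G(t)+\Gamma k\,G'(t)$$
for all but finitely many $t$. Integrating from $G(0)=0$ proves the theorem. ∎

**Remark 1.** If there is only one realization, greedy can instead choose the best *block* of consecutive trials on a node. With $\rho$ the best gain per unit cost of a block,
$$f(x\vee x^*)-f(x)\le\sum_u\big[f(x\vee x^*(u)e_u)-f(x)\big]\le\rho\,c(x^*).$$
The same proof then gives $1-1/e$ for all costs. Thus the additional loss proved in Section 6 requires uncertainty.

### 5.2 Paced Stopping Policy

The paced stopping policy $\pi^p$ visits each node once, in random order. It keeps a price $\tau$ that converts cost into value, and it applies the rule of Lemma 2 to the node's gains divided by $\tau$. The price rises when spending is above a fixed pace and falls when spending is below it.

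Let $C=C_b$ and $\Delta_0=\max_u\Delta(u\mid0,\emptyset)$. If $\Delta_0=0$, every policy has value $0$. If $k\ge nC$, executing all trials is optimal. We assume that neither case occurs.

> **Algorithm 1: PacedStopping**
>
> **Input:** an instance of Problem 1, the rule of Lemma 2, and a rational $\zeta\in(0,1)$
> **Output:** a seeding vector $x$
>
> 1. Set $x:=0$, $\lambda:=1/\lceil k^{3/4}\rceil$, $\mu:=(1-\zeta)k/n$ and $\tau_1:=\Delta_0/(c_{\min}k)$.
> 2. Draw a uniformly random order $u_1,\dots,u_n$ of $V$.
> 3. For $t=1,\dots,n$:
>    - Draw a fresh copy of the rule and run it on $u_t$. Before trial $i$, show it the current value of $\Delta(u_t\mid x,\psi)/\tau_t$ as $v_i$. Update $x$ and $\psi$ after each executed trial.
>    - Set $K_t:=C_{x(u_t)}$ and $\tau_{t+1}:=\tau_t\big(1+\lambda(K_t-\mu)\big)$.
> 4. Return $x$.

The policy makes $O(nb)$ evaluations of $\Delta$ and runs in polynomial time for a fixed schedule and rule.

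### 5.3 Theoretical Analysis

Fix $c$, $\zeta$ and the rule. Below, $o(1)$ denotes a quantity that tends to $0$ as $k\to\infty$, uniformly over all instances. We assume $k\ge\max\{1,C\}$ and $\lambda C\le1/2$. Since $K_t,\mu\in[0,C]$, all prices are positive.

**Lemma 3.** *We always have $\tau_t\le2\Delta_0/c_{\min}$. For sufficiently large $k$, Algorithm 1 never spends more than $k$.*

*Proof.* All conditional gains are at most $\Delta_0$. If $\tau_t\ge\Delta_0/c_{\min}$, the rule executes nothing and the price falls. Otherwise the price grows by a factor of at most $3/2$. This proves the first claim, and it gives $\tau_{n+1}/\tau_1\le2k$.

We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, and $(K_t-\mu)^2\le C(K_t+\mu)$. Therefore
$$\frac{\ln(2k)}{\lambda}\ \ge\ (1-\lambda C)\sum_tK_t-(1+\lambda C)(1-\zeta)k .$$
Hence $\sum_tK_t\le(1-\zeta+o(1))k$. ∎

The next lemma compares our spending with that of an optimal policy, when both are valued at our prices. Let $x^*$ be the final vector of an optimal policy whose random source $\kappa^*$ is independent of ours. Define
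$$a_\phi(u)=\mathbb E_{\kappa^*}\big[C_{x^*(u)}\big],\qquad X=\mathbb E\sum_t\tau_tK_t,\qquad Y=\mathbb E\sum_t\tau_t\,a_\phi(u_t).$$

**Lemma 4.** $Y\le\left(\frac1{1-\zeta}+o(1)\right)X+o(1)\,\Delta_0$.

*Proof.* Fix $\phi$ and write $a_t=a_\phi(u_t)$. These numbers lie in $[0,C]$, sum to at most $k$, and appear in uniformly random order. Put $H=k^{2/3}+2C$. Call the order *balanced* if every interval $I$ of positions satisfies
$$\sum_{t\in I}a_t\le|I|\,k/n+H.\tag{5}$$

Cut the positions into consecutive blocks of length $\lceil nC/k\rceil$, the last possibly shorter. There are at most $\lceil k/C\rceil$ blocks. Bernstein's inequality applies to sampling without replacement, because the moment generating function is at most the one for sampling with replacement [10, Theorem 4]. For a fixed interval, the latter sum has variance at most $Ck$. Thus the sum over the interval exceeds its mean by $k^{2/3}$ with probability at most $\exp(-k^{1/3}/(3C))$.

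Take a union bound over the intervals made of whole blocks. Extending any other interval to whole blocks adds at most $2nC/k$ positions, and so adds at most $2C$ to $|I|k/n$. Hence the order is unbalanced with probability at most
$$\lceil k/C\rceil^2\exp\big(-k^{1/3}/(3C)\big)=o(1/k).$$
By Lemma 3, $\sum_t\tau_ta_t\le2k\Delta_0/c_{\min}$ always. Unbalanced orders therefore contribute $o(1)\Delta_0$ to $Y$.

Now let the order be balanced. For $y>0$, split $\{t\le n:\tau_t>y\}$ into maximal intervals. An interval starts at position $1$ when $y<\tau_1$, and at position $t+1$ when $\tau_t\le y<\tau_{t+1}$. The number of intervals thus has integral
$$\tau_1+\sum_{t<n}(\tau_{t+1}-\tau_t)_+\le\tau_1+\lambda\sum_t\tau_tK_t .$$
Applying (5) to each interval and integrating over $y$ gives
$$\sum_t\tau_ta_t\le\frac kn\sum_t\tau_t+H\tau_1+H\lambda\sum_t\tau_tK_t.\tag{6}$$

The price update telescopes to $\lambda\sum_t\tau_t(K_t-\mu)=\tau_{n+1}-\tau_1\ge-\tau_1$. Consequently,
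$$\frac kn\sum_t\tau_t\le\frac1{1-\zeta}\Big(\sum_t\tau_tK_t+\frac{\tau_1}{\lambda}\Big).\tag{7}$$
Finally, $H\lambda=o(1)$, while $H\tau_1$ and $\tau_1/\lambda$ are both $o(1)\Delta_0$. Substituting (7) into (6) and taking expectations proves the lemma. ∎

**Theorem 3.** *For every schedule $c$ and every $\varepsilon>0$, there are a number $k_0$ and a polynomial-time policy with the following guarantee for all $k\ge k_0$. The policy never spends more than $k$, and its value is at least $\mathrm{OPT}/(R(c)+1+\varepsilon)$. If $f$ is separable, its value is at least $\mathrm{OPT}/(R(c)+\varepsilon)$.*

*Proof.* Use Algorithm 1 with a rule for which $r\le R+\varepsilon/3$, and choose $\zeta$ so that $r/(1-\zeta)\le R+2\varepsilon/3$. Lemma 3 gives feasibility. Write $F=f_{avg}(\pi^p)$.

Let $x^{t-1}$ be the vector just before the visit to $u_t$, and define
$$w^t_i=\delta_\phi\big(u_t\mid x^{t-1}+(i-1)e_{u_t}\big),\qquad 1\le i\le b.$$
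By Definition 1, $w^t$ is a profile. It is defined even beyond the point where the rule stops, and it does not depend on the copy of the rule drawn for $u_t$.

Let $W_t$ be the sum of the entries of $w^t$ over the executed trials. Lemma 1 gives $F=\mathbb E\sum_tW_t$. Condition on $\phi$, the order and the earlier copies of the rule. Then (3), applied to $w^t/\tau_t$, gives
$$\mathbb E[\,rW_t-\tau_tK_t\,]\ \ge\ S_d(w^t)-\tau_tC_d\qquad\text{for every }0\le d\le b.\tag{8}$$

Taking $d=0$ and summing gives $X\le rF$. Taking $d=x^*(u_t)$, and using the independence of $\kappa^*$, gives
$$U:=\mathbb E\sum_tS_{x^*(u_t)}(w^t)\ \le\ rF-X+Y.$$
We also have $\Delta_0\le\mathrm{OPT}$, since a single first trial is affordable. By Lemma 4,
$$U\le\Big(\frac r{1-\zeta}+o(1)\Big)F+o(1)\,\mathrm{OPT}.\tag{9}$$

Let $x$ be the final vector of $\pi^p$. Since $x^{t-1}(u_t)=0$, we have $x\vee(i-1)e_{u_t}\ge x^{t-1}+(i-1)e_{u_t}$. Thus (1) gives $\mathrm{OPT}\le F+U$. Together with (9), this proves the general bound for large $k$.

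Suppose that $f$ is separable, and let $y$ be a vector with $y(u)=j<b$. The increment of $f$ in direction $u$ is the same random variable at $y$ as at $je_u$. Hence $\delta_\phi(u\mid y)$ and $\delta_\phi(u\mid je_u)$ have equal expectations. The former is pointwise at most the latter, so they are equal for every $\phi$. Lemma 1 now gives $\mathrm{OPT}=U$, and (9) proves the separable bound. ∎

## 6 Lower Bounds by Secret Sharing

In this section, we prove the lower bounds. We build instances in which knowing a secret is valuable, and add nodes of no value from which the secret can be recovered cheaply. Finding a cheap way to recover it is NP-hard.

### 6.1 Hiding Technique

**Definition 4 (Predictable Instance).** A *predictable instance* has a random secret $\omega$ that determines all trial states, and an objective $g(x,\omega)$ with $g(0,\omega)=0$. Each increment $g(x+e_u,\omega)-g(x,\omega)$ is nonnegative, is nonincreasing in $x$, and is determined by $u$, $x$ and the states of the trials in $x$.

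We use the theorem of Arora *et al.* [3] on the nearest codeword problem, in its parity-check form.

**Fact.** *Fix an integer $L\ge1$. Given vectors $h_1,\dots,h_J\in\mathbb F_2^p$, a nonzero vector $h_0\in\mathbb F_2^p$ and an integer $1\le m\le J$, it is NP-hard to distinguish the following cases.*

- *YES: $h_0$ is a sum of at most $m$ of the vectors $h_1,\dots,h_J$.*
- *NO: $h_0$ is not in the span of any $Lm$ or fewer of them.*

**Lemma 5.** *Fix a schedule $c$, a rational $A>0$, and constants $B,\alpha>0$. Let $(I_N)$ be predictable instances with schedule $c$ and values in $[0,B]$. Suppose that their construction, their evaluation and conditional sampling from them take time polynomial in $N$. Suppose also that, for each $\varepsilon>0$, the following hold as $N\to\infty$.*

1. *Given $\omega$, one can choose a vector of cost at most $(1+\varepsilon)AN$ so that the expected value is at least $1-o(1)$.*
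2. *Every policy on $I_N$ whose cost, averaged over $\kappa$ and $\omega$, is at most $(1+2\varepsilon)AN$ has value at most $(1+2\varepsilon)\alpha+o(1)$.*

*Then, for all constants $\alpha'>\alpha$ and $k_0$, no polynomial-time policy has ratio $\alpha'$ on all instances of Problem 1 with schedule $c$ and $k\ge k_0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the $I_N$ are separable, this holds even for separable instances.*

*Proof.* Choose a rational $\varepsilon\in(0,1)$ with $(1-\varepsilon)\alpha'>(1+2\varepsilon)\alpha+2\varepsilon$. Choose an integer $Q$ such that $c_1\le\varepsilon AQ$, $AQ\ge k_0$, and both $o(1)$ terms are at most $\varepsilon$ for $N\ge Q$. Choose an integer $L\ge B(1+2\varepsilon)AQ/(\varepsilon c_1)$.

Given an input to the Fact, take $I_N$ with $N=Qm$, and set $k=(1+2\varepsilon)AN$. Add $J$ *key nodes*, which have schedule $c$ and no effect on the objective. Encode the secret by bits $\omega_1,\omega_2,\dots$. For each bit, independently draw $z_\ell\in\mathbb F_2^p$ uniformly subject to $h_0\cdot z_\ell=\omega_\ell$. The first trial of key $j$ has state $(h_j\cdot z_\ell)_\ell$. Its other trials have a constant state.

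If a set of keys spans $h_0$, their states determine $\omega$. Otherwise there is a vector $z$ orthogonal to all their vectors with $h_0\cdot z=1$. Adding $z$ to $z_\ell$ flips $\omega_\ell$ and preserves their states. In that case their states are independent of $\omega$.

*Validity.* By predictability, $\delta_\phi(u\mid x)=g(x+e_u,\omega)-g(x,\omega)$ for every original node, whatever keys have been observed. Key nodes have gain $0$. Hence the objective is adaptive monotone and adaptive dr-submodular in both cases of the Fact, and separability is preserved.

The functions $f$ and $\Delta$ can be evaluated in polynomial time. For conditional sampling, first test whether the observed keys span $h_0$. If so, decode $\omega$. If not, sample $\omega$ conditioned on the observed original trials. Then sample the $z_\ell$ by Gaussian elimination.

*The YES case.* A policy can learn $\omega$ at cost at most $mc_1\le\varepsilon AN$ and then use condition 1. Its cost never exceeds $k$, so $\mathrm{OPT}\ge1-\varepsilon$.

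*The NO case.* Let $\pi$ be feasible. Let $\pi'$ follow $\pi$ but stop just before opening an $(Lm+1)$-st key. By Markov's inequality, the two policies differ with probability at most $k/(Lmc_1)\le\varepsilon/B$.

Fix $\kappa$ and a possible transcript of $\pi'$. Given $\omega$, its probability is the product of two factors. One indicates whether the recorded original states agree with $\omega$. The other is the probability of the recorded key states, which does not depend on $\omega$.

The joint law of the secret and the transcript is therefore unchanged if the keys are generated from a fixed dummy secret. So a policy on $I_N$ alone can simulate $\pi'$, at average cost at most $k$. Condition 2 gives $f_{avg}(\pi)\le(1+2\varepsilon)\alpha+2\varepsilon$.

A policy with ratio $\alpha'$ has value at least $(1-\varepsilon)\alpha'$ in the YES case. Since values lie in $[0,B]$, a constant number of simulations distinguishes the two cases with bounded error. ∎

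### 6.2 Hard Instances and Optimal Ratios

**Theorem 4.** *Fix a schedule $c$ and constants $\varepsilon>0$ and $k_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has ratio $1-e^{-1/\gamma(c)}+\varepsilon$ on all instances with schedule $c$ and $k\ge k_0$.*

*Proof.* Let $d$ attain $\gamma$, and put $M=Nd$. The instance $I_N$ has $n=N^3$ nodes. Its secret is a uniformly random set $T$ of $N$ nodes. Trials on nodes of $T$ have state $T$, and all other trials have state $\bot$. Define
$$y=\sum_{u\in T}\min\{x(u),d\},\qquad z=\big|\{u\notin T:x(u)\ge1\}\big|,$$
$$g(x,T)=1-\Big(1-\frac yM\Big)\Big(1-\frac1M\Big)^z.$$

The increment in direction $u$ is as follows.

1. If $u\in T$ and $x(u)<d$, it is $\frac1M(1-\frac1M)^z$.
2. If $u\notin T$ and $x(u)=0$, it is $\frac1M(1-\frac yM)(1-\frac1M)^z$.
3. Otherwise it is $0$.

These increments are nonnegative and nonincreasing in $x$. If $y>0$, the observations reveal $T$. If $y=0$, all tried nodes have increment $0$ and all untried nodes have the same increment. Hence the instance is predictable. Evaluation and conditional sampling take polynomial time.

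We verify the conditions of Lemma 5 with $A=C_d$ and $B=1$, writing $\varepsilon'$ for its parameter. Giving $d$ trials to each node of $T$ costs $AN$ and has value $1$. This is condition 1.

Consider a policy with average cost at most $(1+2\varepsilon')AN$. Let $Z$ count the distinct nodes it tries up to and including its first node of $T$, or all the nodes it tries if it finds none. Then
$$\mathbb EZ\le(1+2\varepsilon')AN/c_1=(1+2\varepsilon')M/\gamma.$$
While $T$ has not been found, each of the first $n/2$ new nodes belongs to $T$ with conditional probability at most $2N/n$. The probability of finding $T$ is thus at most
$$\frac{2N}{n}\,\mathbb EZ+\Pr[Z>n/2]=O(1/N).$$
If $T$ is not found, the value is $1-(1-1/M)^Z$. By Jensen's inequality, the policy's value is at most
$$1-e^{-(1+2\varepsilon')/\gamma}+o(1)\le(1+2\varepsilon')\big(1-e^{-1/\gamma}\big)+o(1).$$
This is condition 2 with $\alpha=1-e^{-1/\gamma}$. ∎

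**Theorem 5.** *Fix a schedule $c$ and constants $\varepsilon>0$ and $k_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has ratio $1/R(c)+\varepsilon$ on all separable instances with schedule $c$ and $k\ge k_0$.*

*Proof.* Choose $0<r<R$ with $1/r<1/R+\varepsilon$, and a distribution $\nu$ that violates (2). A rule sees $v_1$ before it acts, so (2) also fails conditionally on some value of $v_1$. We may therefore assume that $v_1$ is constant under $\nu$.

Let $d(v)$ be an optimal depth for the prophet, and put
$$\bar P=\mathbb EP(v),\qquad\bar C=\mathbb EC_{d(v)},\qquad\bar S=\bar P+\bar C.$$
The gambler can earn $0$, so $\bar P>0$, and hence $\bar C>0$.

The instance $I_N$ has $N$ nodes. Its secret consists of independent profiles $v^u\sim\nu$. Trial $\langle u,i\rangle$ has state $v^u_{i+1}$, where $v^u_{b+1}=0$. The objective is
$$g(x,\omega)=\frac1{N\bar S}\sum_uS_{x(u)}(v^u).$$
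This instance is separable and predictable, and its values are at most $B=bv_1/\bar S$. Evaluation and conditional sampling take polynomial time.

We apply Lemma 5 with $A=\bar C$. Given the secret, choose $x(u)=d(v^u)$ for all $u$ if this costs at most $(1+\varepsilon')AN$, and choose $x=0$ otherwise. By the law of large numbers, the expected value is $1-o(1)$. This is condition 1.

Consider any policy on $I_N$ and any node $u$. Fix the random source and the profiles of the other nodes. Whether the policy executes $\langle u,i\rangle$ then depends only on $v^u_1,\dots,v^u_i$. So its final depth at $u$ is a rule, and $v^u$ still has law $\nu$. Since (2) fails,
$$\mathbb E\big[rS_{x(u)}(v^u)-C_{x(u)}\big]\le\bar P.$$
Summing over $u$ shows that a policy of average cost at most $(1+2\varepsilon')AN$ has value at most
$$\frac{\bar P+(1+2\varepsilon')\bar C}{r\bar S}\le\frac{1+2\varepsilon'}{r}.$$
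This is condition 2 with $\alpha=1/r$. ∎

Let $\alpha(c)$ be the supremum of the ratios that a polynomial-time policy can guarantee for schedule $c$ and all sufficiently large budgets. Define $\alpha_{\rm sep}(c)$ in the same way for separable objectives.

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *Every schedule satisfies $R(c)\le1/\alpha(c)\le R(c)+1$ and $\alpha_{\rm sep}(c)=1/R(c)$.*
2. *If $c$ is valley-shaped or $c_1=c_{\max}$, then $\alpha(c)=1-e^{-1/\gamma(c)}$. Greedy attains this ratio for every budget.*
3. *For fixed $b$ and arbitrary positive costs, possibly depending on the node, the optimal polynomial-time ratio is $1-e^{-1/b}$.*

*Proof.* Part 1 follows from Theorems 3 and 5. Part 2 follows from Theorems 1, 2 and 4. For part 3, greedy attains the ratio because $\Gamma\le b$. The schedule $(1,\theta,\dots,\theta)$ has $\gamma\to b$ as $\theta\to0$, so Theorem 4 excludes every larger constant. ∎

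## 7 Examples

In this section, we evaluate the bounds on concrete schedules, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Table 1 follows from Theorem 6(2). Its first row is the schedule used in the experiments of [7].

**Table 1.** Optimal ratios for Problem 1, rounded to three decimals.

| Schedule | $\gamma$ | Optimal ratio |
|---|---|---|
| $c_i=1.2^{i-1}$, $b=5$ | 1 | 0.632 |
| $(2,1)$ | 1.333 | 0.528 |
| $c_i=0.8^{i-1}$, $b=5$ | 1.487 | 0.489 |
| $(6,1,1,1,1)$ | 3 | 0.283 |

A natural weakening of nondecreasing costs is $\gamma=1$, meaning that no bundle is cheaper per trial than the first trial. Theorems 1 and 3 then give $\alpha(c)\ge1/(\sqrt b+2)$. The next result shows that this order of magnitude is tight.

**Theorem 7.** *Let $b\ge5$ and $c=(1,b^2,1,\dots,1)$. Then $\gamma(c)=1$ and $|R(c)-\sqrt b/2|\le1$. Hence, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $\alpha(c)=(2+o(1))/\sqrt b$ as $b\to\infty$. Greedy has ratio at most $5/b$, even for arbitrarily large budgets.*

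*Proof.* All costs are at least $c_1$, so $\gamma=1$.

For the upper bound on $R$, let $r=1+\sqrt b/2$. If $v_1\le1$, then $P(v)=0$ and we execute nothing. Otherwise put
$$y=\frac b{v_1},\qquad q=\frac{(1-y)_+}{r},\qquad W=v_2+\sum_{i\ge3}(v_i-1)_+\le bv_1.$$
Then $P(v)=v_1-1+(W-b^2)_+$. Execute the first trial. With probability $q$, also execute the second trial and all later trials with $v_i>1$. The expected payoff is at least $rv_1-1+q(rW-b^2)$. Since $yW\le b^2$, we have $qrW\ge(W-b^2)_+$. Moreover,
$$qb^2=\frac{y(1-y)_+\,bv_1}{r}\le\frac{bv_1}{4r}\le(r-1)v_1.$$
Thus (3) holds.

For the lower bound, let $r=\sqrt b/2-1$. Let the profile be constantly $2b$ with probability $1/\sqrt b$, and $(2b,2b,0,\dots,0)$ otherwise. The prophet earns at least
$$\frac{2b^2-C_b}{\sqrt b}>b^{3/2}-\sqrt b.$$
The gambler cannot distinguish the two profiles before paying for the second trial. Continuing beyond the first trial changes its expected payoff by at most $2br(1+\sqrt b)-b^2<0$. It therefore earns at most $2br=b^{3/2}-2b$. So (2) fails strictly, and it still fails when $1/\sqrt b$ is replaced by a close rational. The estimate of $\alpha(c)$ follows from Theorem 6(1).

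For greedy, take a deterministic separable instance with budget $k=mC_b$. It has $m$ nodes with profile $(1,\dots,1)$ and $k$ nodes with profile $(2/b^2,0,\dots,0)$. Greedy executes the first trial on each of the $m$ nodes and spends the rest of the budget on the other nodes. Its value is at most $m+2k/b^2\le5m$, whereas $\mathrm{OPT}\ge mb$. ∎

## 8 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the cost assumption in the theorem of Guo and Wu cannot be removed. For valley-shaped schedules, and for schedules whose first trial is the most expensive, their greedy policy remains optimal with ratio $1-e^{-1/\gamma}$. For every fixed schedule and large budgets, a stopping problem on one node determines the reciprocal of the optimal ratio up to an additive $1$, and determines it exactly for separable objectives.

We have not closed this additive gap for general objectives, and Theorem 3 does not cover small budgets. Our lower bounds also use correlated states, so they do not settle Adaptive-IMMA under the independent cascade model with arbitrary costs.
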